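# Uniform Recovery with Nonlinear Observations and Generative Priors: The Local Embedding Cost Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noiseless nonlinear Gaussian measurements are needed to recover every unit vector in the range of an $L$-Lipschitz generative model with $k$-dimensional inputs. Liu and Scarlett (2020) showed that the generalized Lasso attains error $\epsilon$ with roughly $M(\epsilon^{1/\beta})+\frac{k}{\epsilon^2}\log L$ measurements, where $M(\delta)$ is the sample size at which a local embedding property of exponent $\beta$ holds at scale $\delta$. We prove that for $\beta\le\frac12$ no decoder can improve on this bound, even if the link function is known, bounded and Lipschitz. Uniform recovery can therefore be arbitrarily more expensive than non-uniform recovery. We then determine how steep a link must be for this to happen. For $\Lambda$-Lipschitz links that have the embedding property in expectation, and large $\Lambda$, the optimal uniform sample complexity is $\Theta(\frac k\epsilon\log\log\Lambda)$ if $\beta<\frac12$, and $\Theta(\frac k\epsilon\log^*\Lambda)$ at the 1-bit exponent $\beta=\frac12$. Finally, for every $p>2$, we construct a single link that equals the identity almost everywhere and has uniform sample complexity $\Theta(k/\epsilon^p)$.

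## 1 Introduction

In the single index model, one observes
$$y_i=f(\langle a_i,x^*\rangle),\qquad i=1,\dots,m,$$
where $x^*\in\mathbb R^n$ is a unit vector, the $a_i$ are the rows of a Gaussian matrix $A$, and $f$ is a link function. The generalized Lasso [2] estimates $x^*$ by minimizing $\|y-Ax\|_2$ over a structured set $\mathcal K$. We take $\mathcal K$ to be the range of an $L$-Lipschitz generative model whose inputs lie in a $k$-dimensional ball of radius $r$ [3].

Liu and Scarlett [1] proved that $O(\frac{k}{\epsilon^2}\log\frac{Lr}{\epsilon})$ measurements recover a fixed signal to error $\epsilon$. For *uniform* recovery, in which one matrix must serve all signals, they introduced the local embedding property (LEP). It requires that, once $m\ge M(\delta)$, signals at distance $\delta$ have observations at normalized distance $O(\delta^\beta)$. Their Theorem 2 gives uniform error $O(\epsilon)$ when
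$$m\ \ge\ M(\epsilon^{1/\beta})+C\,\frac{k}{\epsilon^2}\log\frac{Lr}{\epsilon}.\tag{1}$$

There are two reasons to expect that (1) can be improved. In all the examples of [1], the first term is of no larger order than the second, and later analyses avoid the LEP altogether [6, 7]. Moreover, without noise, other decoders can beat the second term: for $f=\mathrm{sign}$, roughly $k/\epsilon$ measurements suffice [4]. We show that (1) is nevertheless optimal under its hypotheses.

### 1.1 Related Work

**Uniform recovery:** Genzel and Stollenwerk [5] treat general signal sets, with slower rates for discontinuous links. Chen, Scarlett, Ng and Liu [6] obtain $\tilde O(k/\epsilon^2)$ for generative priors and piecewise Lipschitz links with separated jumps. Abdalla, Balan and Chen [7] obtain comparable results for sparse and other structured signals. The works [6, 7] are the closest to ours. Both find that uniformity costs at most logarithmic factors, and these factors include the logarithm of the link's Lipschitz constant. We show that some dependence on this constant is unavoidable, and we find its exact order when the LEP holds in expectation.

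**Lower bounds:** Lower bounds for linear measurements with generative priors appear in [8, 9], and for noisy single index models in [10]. For noiseless 1-bit measurements, [4] proves $\Omega(k\log(Lr)+k/\epsilon)$, building on [11]. We are not aware of an earlier lower bound that involves the LEP, or that separates uniform from non-uniform recovery polynomially for all decoders in this model.

**Techniques:** Successive approximation on rapidly shrinking scales is classical, as in Erdős's representation of every real number as a sum of two Liouville numbers [12]. Our spikes at $\beta=\frac12$ are the usual logarithmic cutoffs that witness the failure of the critical Sobolev embedding. Our upper bounds combine the net arguments of [1, 3] with a dyadic decomposition of the kind used in Kolmogorov's continuity theorem.

### 1.2 Contributions

- Section 3 proves that (1) is optimal up to constants for $\beta\le\frac12$. This holds for every decoder, every generative model satisfying a mild non-degeneracy condition, and a broad class of functions $M$.
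- Section 4 gives matching upper and lower bounds in terms of the link's Lipschitz constant $\Lambda$. The dependence is $\log\log\Lambda$ for $\beta<\frac12$ and $\log^*\Lambda$ for $\beta=\frac12$.
- Section 5 treats $\beta>\frac12$. For continuous links, the optimal sample complexity drops to $k/\epsilon^{2-2\beta}$, up to logarithmic factors. Without continuity, (1) remains optimal, and one link shows this for all small $\epsilon$.

### 1.3 Notation

We write $B_2^k(r)$ for the Euclidean ball, $\mathcal S^{n-1}$ for the unit sphere, and $\|\cdot\|$ for the Euclidean or spectral norm. We let $g\sim\mathcal N(0,1)$, $\mu(f)=\mathbb E[f(g)g]$, $\mathrm{clip}(u)=\max\{-1,\min\{1,u\}\}$, and
$$D(\epsilon)=k\log(Lr/\epsilon).$$
The iterated logarithm $\log^*\Lambda$ is the number of applications of $\log_2$ needed to bring $\Lambda$ to at most $1$. The constants $C,c>0$ may change between lines, and depend only on the parameters $\beta,B,p,q$ introduced below.

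## 2 Problem Setup

### 2.1 Setup and Main Assumptions

We make the following assumptions throughout.

- The matrix $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries.
- The map $G:B_2^k(r)\to\mathbb R^n$ is $L$-Lipschitz with range $\mathcal K$, and $\max\{2,k\}\le n\le Lr$. Under the assumption $Lr=\Omega(\epsilon n)$ of [1], enlarging $L$ to ensure $Lr\ge n$ changes $D(\epsilon)$ by only a constant factor.
- The link $f$ is deterministic and normalized so that $\mu(f)=1$. The signal set of [1] is then $\mathcal X=\mathcal K\cap\mathcal S^{n-1}$.

We also use the larger set $S=\{x/\|x\|:x\in\mathcal K,\ \|x\|\ge\frac12\}$.

**Definition 1.** The link $f$ has the *LEP with exponent $\beta\in(0,1]$, budget $M$ and constant $B$* if the following holds for all $\delta\in(0,\frac12]$ and $m\ge M(\delta)$. With probability at least $1-3e^{-\delta^{2\beta}m}$,
$$\tfrac1{\sqrt m}\|f(Ax)-f(Ax')\|\le B\delta^\beta\quad\text{for all }x,x'\in S\text{ with }\|x-x'\|\le\delta.$$
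It has the *mean LEP* if, for $a\sim\mathcal N(0,I_n)$ and all unit vectors $x,x'$,
$$\mathbb E|f(\langle a,x\rangle)-f(\langle a,x'\rangle)|^2\le B^2\|x-x'\|^{2\beta}.$$

The first property implies Assumption 1 of [1], which asks for the same inequality on a subset of $S$ and only for small $\delta$.

**Definition 2.** The pair $(f,A)$ is *$\epsilon$-ambiguous* if there are $x,x'\in\mathcal X$ with $\|x-x'\|>2\epsilon$ and $f(Ax)=f(Ax')$.

In this case no decoder has uniform error at most $\epsilon$, even if it knows $f$. Ambiguity is preserved when rows of $A$ are deleted.

**Definition 3.** The model $G$ is *$\kappa$-regular*, where $\kappa\in(0,1]$, if for some integer $d\in[k/2,k]$ there is a $C^1$ map $\phi:B_2^d(1)\to\mathcal X$ with
$$\kappa\|z-z'\|\le\|\phi(z)-\phi(z')\|\le\|z-z'\|,\qquad\|\nabla\phi(z)-\nabla\phi(z')\|\le\|z-z'\|.$$

For such a model and $\epsilon\le\kappa/8$, continuity lets us fix
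$$x_j=\phi(z^{(j)}),\quad\|z^{(j)}\|\le\tfrac12\quad(j=1,2),\qquad\|x_1-x_2\|=3\epsilon.\tag{2}$$

### 2.2 Examples

If $\mathcal X$ contains a $C^2$ submanifold of dimension at least $k/2$, then rescaling a chart shows that $G$ is regular. This covers a smooth or ReLU network with normalized output, provided it is smooth near some interior input at which its Jacobian has rank at least $k/2$.

The linear and Tobit links have the mean LEP with $\beta=1$, and the sign link has it with $\beta=\frac12$. The LEP budget obtained in [1] for the sign link is of order $\delta^{-1}D(\delta)$.

## 3 Main Result

Call a budget $M$ *admissible* if $M(\delta)\ge\delta^{-2\beta}D(\delta)$, the function $\delta^{2\beta}M(\delta)$ is non-increasing, and $\delta^{q\beta}M(\delta)$ is non-decreasing for some $q>2$. For example, $R\,\delta^{-p\beta}D(\delta)$ is admissible for all $R\ge1$ and $p\ge2$, with $q=p+1/\beta$.

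**Theorem 1.** *Let $\beta\in(0,\frac12]$, let $M$ be admissible, let $G$ be $\kappa$-regular, and let $\epsilon\le\kappa/8$. There is a Lipschitz link $f$ with $\mu(f)=1$ and $|f|\le2$ such that:*

*(a) $f$ has the LEP with exponent $\beta$, budget $M$, and a constant depending only on $\beta$ and $q$;*

*(b) if $m\le M(\epsilon^{1/\beta})$, then $(f,A)$ is $\epsilon$-ambiguous with probability at least $0.9$.*

For admissible budgets the right side of (1) is $O(M(\epsilon^{1/\beta}))$, so the generalized Lasso is minimax optimal up to constants.

In particular, take $\beta=\frac12$ and $M(\delta)=\delta^{-1}D(\delta)$, the parameters of the sign link. The resulting link needs $\Omega(D(\epsilon)/\epsilon^2)$ measurements for uniform recovery. By Theorem 3(c) below, $O(D(\epsilon)/\epsilon)$ suffice for non-uniform recovery with the same link. Larger budgets make the gap arbitrarily large.

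### 3.1 Construction of the Link

We add $T$ lattices of narrow spikes to a simple base link. A signal has $d$ degrees of freedom, so a tiny perturbation can place $d$ of its measurements on spikes of our choice in the first lattice. The second lattice is so much finer that the same degrees of freedom can then place $d$ more measurements without dislodging the first ones. Continuing in this way, we control $dT$ observations.

The inputs are integers $m_0,T\ge1$, an exponent $\beta\le\frac12$, amplitudes $3\ge v_1\ge\dots\ge v_T\ge\epsilon$, and a base $f_0$ equal to $\mathrm{clip}(u)$ or $\mathrm{clip}(u/\epsilon)$. Set $Q=10^3Lrm_0/\epsilon^2$ and $s_1=Q^{-20}$. Define recursively
$$(w_t,J_t)=\begin{cases}(s_t^{4/(1-2\beta)},\,1)&\beta<\frac12,\\ (s_t^4,\,\lceil1/s_t\rceil)&\beta=\frac12,\end{cases}\qquad\bar w_t=2^{-J_t}w_t,\qquad s_{t+1}=\bar w_t^2.\tag{3}$$

Let $h(u)=\min\{1,(2-2|u|)_+\}$, and call $h(u/w)$ a trapezoid of width $w$. The stage-$t$ spike is
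$$\chi_t(u)=\frac1{J_t}\sum_{j=0}^{J_t-1}h\Big(\frac{u}{2^{-j}w_t}\Big).$$
It equals $1$ for $|u|\le\bar w_t$ and vanishes for $|u|\ge w_t$.

Let $V=\epsilon\mathbb Z\cap[-1,1]$, and let $\pi_t:s_t\mathbb Z\to V$ run through $V$ cyclically. Let $\Gamma_t$ consist of the points $b\in s_t\mathbb Z$ with
$$|\pi_t(b)-f_0(b)|\le v_t\quad\text{and}\quad\mathrm{dist}(b,s_{t'}\mathbb Z)>2w_{t'}\ \text{ for all }t'<t.\tag{4}$$
Finally, define
$$F(u)=f_0(u)+\sum_{t=1}^T\sum_{b\in\Gamma_t}\chi_t(u-b)\big(\pi_t(b)-f_0(u)\big),\qquad f=F/\mu(F).$$
By (4), the spikes have disjoint supports. Hence $F=\pi_t(b)$ within distance $\bar w_t$ of each $b\in\Gamma_t$.

### 3.2 Proof of Theorem 1

We need three lemmas, which are proved in Appendix B. Let $F_\theta$ be obtained from $F$ by deleting all trapezoids of width less than $\theta$.

**Lemma 1.** *For every $\theta>0$, we have $|F_\theta|\le1$ and $\mathrm{Lip}(F_\theta)\le\mathrm{Lip}(f_0)+8/\theta$, and $F_\theta$ has the mean LEP with exponent $\beta$ and an absolute constant. Moreover, $\mu(F)\in[\frac12,1]$.*

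Since $F=F_{2\bar w_T}$, it follows that $|f|\le2$ and $\mathrm{Lip}(f)\le1/s_{T+1}$.

**Lemma 2.** *Let $m=m_0$. Give each row a label, using a fixed measurable function of that row with at most $Q$ values. Let disjoint blocks $I_1,\dots,I_T$ of at most $d$ indices each, and targets $y_i\in V$, be determined by the labels. Fix $x_0=\phi(z_0)$ with $\|z_0\|\le\frac12$. With probability at least $0.99$, the following holds. If*
$$|y_i-f_0(\langle a_i,x_0\rangle)|\le v_t-\epsilon\quad\text{for all }t\text{ and }i\in I_t,\tag{5}$$
*then there is $x\in\mathcal X$ with $\|x-x_0\|\le\epsilon/4$ and $\|A(x-x_0)\|_\infty\le\epsilon$ such that $F(\langle a_i,x\rangle)$ equals $y_i$ when $i$ is in a block, and equals $f_0(\langle a_i,x\rangle)$ otherwise.*

**Lemma 3.** *Use exponent $\frac12$ and $f_0=\mathrm{clip}$ in the construction. For every $m$ and $\xi\in[0,m]$, with probability at least $1-3e^{-\xi}$, all $x,x'\in S$ satisfy*
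$$\|F(Ax)-F(Ax')\|^2\le C\Big(m\|x-x'\|+k\log(5Lrm)+\xi+k\sum_{t\le\min\{T,\lceil m/k\rceil\}}v_t^2\Big).$$

*Proof of Theorem 1.* Let $m_0=\lfloor M(\epsilon^{1/\beta})\rfloor\ge k$ and $T=\lceil m_0/d\rceil$. Whatever the value of $\beta$, run the construction with exponent $\frac12$, base $\mathrm{clip}$, and
$$v_1=3,\qquad v_t=\min\{3,\ (2C_q+2)\epsilon(T/t)^{1/q}\}\quad(t\ge2),$$
where $C_q$ is specified next.

*Part (b).* It suffices to take $m=m_0$. With $x_1,x_2$ as in (2), label row $i$ by the points $y_i,y_i'\in V$ nearest to $f_0(\langle a_i,x_1\rangle)$ and $f_0(\langle a_i,x_2\rangle)$. There are at most $9/\epsilon^2\le Q$ labels. We have $|y_i-y_i'|\le2\epsilon+|\langle a_i,x_1-x_2\rangle|$. By Markov's inequality, for a suitable $C_q$ and with probability at least $0.99$,
$$\sum_i|y_i-y_i'|^q\le(C_q\epsilon)^qm_0.$$

Sort the indices by decreasing $|y_i-y_i'|$ and cut them into consecutive blocks of size $d$, the last possibly smaller. An index $i\in I_t$ with $t\ge2$ has at least $dt/2$ predecessors, so $|y_i-y_i'|\le2C_q\epsilon(T/t)^{1/q}$. Thus, for $j=1,2$ and every $i\in I_t$,
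$$|y_i-f_0(\langle a_i,x_j\rangle)|\le\min\{2,\ |y_i-y_i'|+\epsilon\}\le v_t-\epsilon.$$
Apply Lemma 2 at $x_1$ and at $x_2$, with the same targets $y_i$. With probability at least $0.97$, we obtain two signals at distance at least $5\epsilon/2$ with identical observations.

*Part (a).* Let $m\ge M(\delta)$, and apply Lemma 3 with $\xi=\delta^{2\beta}m$. For $\|x-x'\|\le\delta$, the first three terms are $O(\delta^{2\beta}m)$. This uses $\beta\le\frac12$, the bound $\delta^{2\beta}m\ge D(\delta)$, and inequality (8) in Appendix A. For the last term, $kT\le3m_0$ and $q>2$ give
$$\frac km\sum_{t\le\min\{T,\lceil m/k\rceil\}}v_t^2\le\frac{9k}m+C\epsilon^2\min\Big\{\frac{m_0}m,\Big(\frac{m_0}m\Big)^{2/q}\Big\}.$$
By admissibility, $m_0/m\le(\delta^\beta/\epsilon)^2$ when $\delta^\beta\le\epsilon$, and $m_0/m\le(\delta^\beta/\epsilon)^q$ otherwise. In both cases the right side is $O(\delta^{2\beta})$. Dividing by $\mu(F)\ge\frac12$ only changes the constant. ∎

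## 4 Dependence on the Steepness of the Link

The links in Theorem 1 are extremely steep. We now determine how steep a link must be for uniformity to be expensive.

For $\Lambda\ge16$, let $\mathcal F_\beta(\Lambda)$ be the class of links such that:

- $\mu(f)=1$ and $|f(u)|\le B(1+|u|)$;
- $f$ has the mean LEP with exponent $\beta$ and constant $B$;
- $f$ has at most $\Lambda$ discontinuities in each unit interval, and is $\Lambda$-Lipschitz on every interval that contains none.

Here $B$ is any sufficiently large constant. For $\beta>\frac12$ we also allow $\Lambda=\infty$, in which case the third condition is replaced by continuity. Define
$$\ell_\beta(\Lambda)=\begin{cases}\log_2\log_2\Lambda&\beta<\frac12,\\ \log^*\Lambda&\beta=\frac12,\\ 1&\beta>\frac12.\end{cases}$$

**Theorem 2.** *Let $\beta\le\frac12$, let $G$ be $\kappa$-regular, let $\epsilon\le\kappa/8$, and suppose that $\ell_\beta(\Lambda)\ge C\ell_\beta(Lr/\epsilon)$. There is a bounded $\Lambda$-Lipschitz $f\in\mathcal F_\beta(\Lambda)$ such that $(f,A)$ is $\epsilon$-ambiguous with probability at least $0.9$ whenever*
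$$m\le c\,\frac k\epsilon\,\ell_\beta(\Lambda).$$

**Theorem 3.** *Let $\beta\in(0,1]$, $f\in\mathcal F_\beta(\Lambda)$, $\epsilon\le\frac12$ and $\gamma=\min\{1,2-2\beta\}$. Each of the following holds with probability at least $0.99$.*

*(a) If $m\ge C\epsilon^{-\gamma}(D(\epsilon)+k\ell_\beta(\Lambda))$, then all $x,x'\in\mathcal X$ with $f(Ax)=f(Ax')$ satisfy $\|x-x'\|\le\epsilon$.*

*(b) If $m\ge C\big(\epsilon^{-2}D(\epsilon)+\frac k\epsilon\ell_\beta(\Lambda)\log\frac1\epsilon\big)$, then for all $x^*\in\mathcal X$ and all $\tilde y$ with $\|\tilde y-f(Ax^*)\|\le\tau\sqrt m$, every minimizer $\hat x$ of $\|\tilde y-Ax\|$ over $\mathcal K$ satisfies $\|\hat x-x^*\|\le C(\epsilon+\tau)$.*

*(c) If $m\ge C\epsilon^{-\gamma}D(\epsilon)$, a decoder that knows $f$ recovers any fixed $x^*\in\mathcal X$ to error $\epsilon$.*

For $\beta\le\frac12$ and $\ell_\beta(\Lambda)\ge C\log(Lr/\epsilon)$, Theorems 2 and 3(a) match. The worst-case uniform sample complexity is then
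$$\Theta\Big(\frac k\epsilon\log\log\Lambda\Big)\ \text{ for }\beta<\tfrac12,\qquad\Theta\Big(\frac k\epsilon\log^*\Lambda\Big)\ \text{ for }\beta=\tfrac12,$$
whereas the non-uniform bound does not depend on $\Lambda$.

Part (b) shows that the generalized Lasso, which does not know $f$, attains the optimal $\Lambda$-dependent term up to a factor $\log(1/\epsilon)$. Under the additional hypothesis of the mean LEP, this replaces the $\log\Lambda$ dependence in [6] by $\ell_\beta(\Lambda)$. Theorem 3 is proved in Appendix C.

*Proof of Theorem 2.* Run the construction with exponent $\beta$, base $\mathrm{clip}(u/\epsilon)$, amplitudes $v_t=3$, and $m_0=\lfloor dT/(400\epsilon)\rfloor$.

We first choose $T$. By (3), $1/s_{t+1}\le(1/s_t)^C$ when $\beta<\frac12$, and $1/s_{t+1}\le2^{2^{1/s_t}}$ when $\beta=\frac12$. Each stage therefore increases $\ell_\beta(1/s_t)$ by at most a constant. Since $1/s_1\le(TLr/\epsilon)^C$, there is a constant $C_1$ with
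$$\ell_\beta(1/s_{T+1})\le C_1\big(T+\ell_\beta(Lr/\epsilon)\big).$$
Take $T=\lfloor\ell_\beta(\Lambda)/(3C_1)\rfloor$. The hypothesis on $\Lambda$ ensures that $T\ge50$ and $1/s_{T+1}<\Lambda$. By Lemma 1, $f$ is $\Lambda$-Lipschitz and belongs to $\mathcal F_\beta(\Lambda)$. Also, $m_0\ge ck\ell_\beta(\Lambda)/\epsilon$.

Now let $m=m_0$. Label row $i$ *safe* if $\langle a_i,x_1\rangle$ and $\langle a_i,x_2\rangle$ are both at least $2\epsilon$ or both at most $-2\epsilon$. The average of these two variables has density at most $\frac12$ and is independent of their difference. A row is therefore unsafe with probability at most $2\epsilon+\frac12\mathbb E|\langle a_i,x_1-x_2\rangle|\le4\epsilon$. By Markov's inequality, with probability at least $0.99$ there are at most $dT$ unsafe rows.

Distribute the unsafe rows among the blocks, give them target $0$, and apply Lemma 2 at $x_1$ and $x_2$. For both resulting signals, $F$ equals $0$ on the unsafe rows. On the safe rows the measurements move by at most $\epsilon$, so $F$ takes the same value $\pm1$ for both signals. The signals are more than $2\epsilon$ apart, which proves the claim. ∎

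## 5 Variations and Extensions

For $\beta>\frac12$, the answer depends on whether the link is continuous. Both results below are proved in Appendix D.

### 5.1 Continuous Links

**Corollary 1.** *Let $\beta\in(\frac12,1]$ and $\epsilon\le\frac18$.*

*(a) Let $G$ be $\kappa$-regular. Let $f$ be continuous with $|f(u)|\le B(1+|u|)$, and suppose that it has the LEP with exponent $\beta$, constant $B$ and any finite budget. Then $C_\kappa\epsilon^{-(2-2\beta)}D(\epsilon)$ measurements suffice for uniform error $\epsilon$ with probability at least $0.99$.*

*(b) Suppose that $\mathcal X$ contains the unit sphere of a subspace of dimension $d+1$, where $k/2\le d\le k$. Then some Lipschitz link with $|f|\le4$ has the LEP with exponent $\beta$, budget $\delta^{-2\beta}D(\delta)$ and constant $C$, and is $\epsilon$-ambiguous with probability at least $0.9$ whenever $m\le ck\epsilon^{-(2-2\beta)}/\sqrt{\log(Lr/\epsilon)}$.*

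Thus, for continuous links with budget $\delta^{-2\beta}D(\delta)$, the optimal power of $1/\epsilon$ is $2$ when $\beta\le\frac12$ and $2-2\beta$ when $\beta>\frac12$. It jumps from $2$ to $1$ at the 1-bit exponent.

### 5.2 A Single Link for All Accuracies

The hard links above depend on $\epsilon$ and on the parameters of $G$. The next one depends only on $p$.

**Theorem 4.** *For every $p>2$, there is a Borel link with $f(u)=u$ almost everywhere and $|f(u)-u|\le1$ everywhere, such that:*

*(a) for every $G$ and every $\beta\in(0,1]$, $f$ has the LEP with exponent $\beta$, constant $C$ and budget $M(\delta)=k\delta^{-p\beta}+\delta^{-2\beta}D(\delta)$;*

*(b) for every regular $G$ and all sufficiently small $\epsilon$, $(f,A)$ is $\epsilon$-ambiguous with probability at least $0.9$ whenever $m\le ck\epsilon^{-p}$.*

Together with (1), this shows that the uniform sample complexity of $f$ is $\Theta(k/\epsilon^p)$ as $\epsilon\to0$. For a fixed signal, the observations are almost surely linear, so $O(D(\epsilon))$ measurements suffice [3].

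## 6 Conclusion

We have shown that the local embedding term in the uniform guarantee of [1] is an information-theoretic requirement. For continuous links it is needed exactly when $\beta\le\frac12$. The links that make it large must be very steep, since the price of uniformity grows only as $\log\log\Lambda$ or $\log^*\Lambda$. We leave open whether the factor $\log(1/\epsilon)$ in Theorem 3(b) and the logarithmic gap in Corollary 1 can be reduced.

# Supplementary Material

## A General Auxiliary Results

For $\rho\le1$, each of $\mathcal K$, $\mathcal X$ and $S$ contains a $\rho$-net of size at most $(5Lr/\rho)^k$. To see this, take a maximal $\rho/(2L)$-separated subset of the relevant inputs, and note that $x\mapsto x/\|x\|$ is $2$-Lipschitz on $\{\|x\|\ge\frac12\}$.

Let $P\ge5Lrm$, with equality unless stated otherwise. By Gaussian concentration, the event
$$\mathcal E=\{\max_i\|a_i\|\le P\}\quad\text{satisfies}\quad\mathbb P(\mathcal E)\ge1-e^{-m}.\tag{6}$$

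If $X$ is Gaussian with any mean and variance at least $\frac34$, and $s\le1$, then
$$\mathbb P(\mathrm{dist}(X,s\mathbb Z)\le w)\le3w/s.\tag{7}$$
Indeed, the density of $X$ is unimodal and at most $\frac12$, so its sum over any grid of spacing $s$ is at most $1/s+\frac12$.

Since $\log z\le z$ and $k\le Lr$, every $\eta\in(0,1]$ satisfies
$$k\log(5Lrm)\le k\log(5(Lr)^2/\eta)+\eta m.\tag{8}$$

For unit vectors $x,x'$ at distance $\delta$, we write $U=\langle a,x\rangle$ and $U'=\langle a,x'\rangle$. The variables $(U+U')/2$ and $U-U'$ are independent Gaussians with variances $1-\delta^2/4$ and $\delta^2$.

**Lemma 4.** *Let $\alpha\in(0,1]$, $w\le P^{-2/\alpha}$ and $\xi\ge0$. Suppose that $E\subseteq\mathbb R$ satisfies $\mathbb P(\mathrm{dist}(g,E)\le w)\le w^\alpha$. On $\mathcal E$, outside an event of probability $w^ke^{-\xi}$, every $x\in S$ satisfies*
$$|\{i:\langle a_i,x\rangle\in E\}|\le\frac2\alpha\Big(3k+\frac{\xi}{\log(1/w)}\Big).$$

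*Proof.* Take a $(w/P)$-net of $S$ of size at most $(P^2/w)^k\le w^{-2k}$. If some $x$ has $N$ measurements in $E$, then some net point has $N$ measurements within $w$ of $E$. This has probability at most $w^{-2k}(mw^\alpha)^N\le w^{-2k+\alpha N/2}$. Take $N$ to be the least integer exceeding the stated bound. ∎

**Lemma 5.** *Let $\psi$ be $\Lambda$-Lipschitz with $\Lambda\ge1$ and $|\psi|\le1$, and suppose that it has the mean LEP with exponent $\beta$ and constant $B$. On $\mathcal E$, outside an event of probability $e^{-\xi}$, all $x,x'\in S$ satisfy*
$$\|\psi(Ax)-\psi(Ax')\|^2\le C\big(m\|x-x'\|^{2\beta}+k\log(P\Lambda)+\xi\big).$$

*Proof.* For a fixed pair, the left side is a sum of i.i.d. variables in $[0,4]$. By Bernstein's inequality, it exceeds twice its mean plus $Ct$ with probability at most $e^{-t}$. A union bound proves the claim on a net of radius $\rho=(P\Lambda)^{-2/\beta}$. Passing to the nearest net point changes $\psi(Ax)$ by at most $\sqrt m\Lambda P\rho\le1$ in norm, and $m\rho^{2\beta}\le1$. The claim follows on all of $S$. ∎

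## B Omitted Proofs from Section 3

### B.1 Proof of Lemma 1

Write $F_\theta=(1-\zeta^0)f_0+\zeta^1$, where $\zeta^0$ is the sum of the truncated spikes and $\zeta^1$ is the same sum weighted by $\pi_t(b)$. Since the supports are disjoint, $F_\theta(u)$ is a convex combination of numbers in $[-1,1]$. Any increment of $F_\theta$ is bounded by the sum of the absolute increments of $f_0$, $\zeta^0$ and $\zeta^1$. Successive widths decrease by a factor of at least $2$, so $\zeta^0$ and $\zeta^1$ are $(4/\theta)$-Lipschitz.

For the mean LEP, boundedness lets us assume $\delta\le1$. Either base is an average of functions $\mathrm{sign}(u-b)$, so
$$\mathbb E|f_0(U)-f_0(U')|^2\le4\sup_b\mathbb P(b\text{ lies between }U\text{ and }U')\le2\delta\le2\delta^{2\beta}.$$

Next, consider one layer $\zeta(u)=\sum_{b\in\Gamma_t}\lambda_bh((u-b)/w)$ with $|\lambda_b|\le1$. It is bounded by $1$, is $(2/w)$-Lipschitz, and vanishes at distance more than $w$ from $s_t\mathbb Z$. Conditioning on $U-U'$ and using (7) gives
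$$\|\zeta(U)-\zeta(U')\|_{L^2}\le Cs_t^{-1/2}\min\{w^{1/2},\delta w^{-1/2}\}.$$
If $\beta<\frac12$, the minimum is at most $w_t^{1/2-\beta}\delta^\beta=s_t^2\delta^\beta$. If $\beta=\frac12$, its sum over the widths $2^{-j}w_t$ is at most $C\sqrt\delta$, and each layer has weight $1/J_t\le s_t$. In both cases stage $t$ contributes at most $Cs_t^{1/2}\delta^\beta$, and $\sum_ts_t^{1/2}\le1$.

Finally, $\mu(f_0)\ge\mu(\mathrm{clip})=\mathbb P(|g|\le1)>0.68$. By Cauchy–Schwarz and (7),
$$|\mu(F)-\mu(f_0)|\le2\Big(\sum_t3w_t/s_t\Big)^{1/2}\le0.1.$$
Also $\mu(F)\le\mathbb E|g|\le1$. ∎

### B.2 Proof of Lemma 2

*Step 1: Conditioning.* Except with probability $m_0/Q\le10^{-3}$, every label that occurs has probability at least $Q^{-2}$. Condition on such labels. The blocks and targets are now fixed. The rows remain independent, and each has density at most $Q^2$ relative to the Gaussian law.

Let $\Phi_t(z)=A_{I_t}\phi(z)$ and $W_t=\nabla\Phi_t(z_0)$. Call block $t$ *good* if its rows satisfy $\|a_i\|\le Q$ and each row of $W_t$ is at distance at least $Q^{-4}$ from the span of the others.

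The norm condition fails for some row with unconditional probability at most $m_0n/Q^2\le10^{-3}$. For the distance condition, choose a unit vector $\nu\in\mathbb R^d$ orthogonal to the other rows of $W_t$. Since $\|\nabla\phi(z_0)\nu\|\ge\kappa$, the conditional probability that $|\langle a_i,\nabla\phi(z_0)\nu\rangle|<Q^{-4}$ is at most $Q^{-2}/\kappa$. The sum over all rows is at most $10^{-3}$.

*Step 2: Moving one block.* For a good block, $\|W_t^\top v\|\ge Q^{-4}\|v\|_\infty\ge Q^{-5}\|v\|$ for all $v$. Hence $W_t$ has a right inverse $W_t^+$ of norm at most $Q^5$. On the ball $\|z-z_0\|\le Q^{-8}$, we have $\|\nabla\Phi_t(z)-W_t\|\le Q^{-6}$. As long as it stays in this ball, the iteration
$$z\mapsto z+W_t^+(b-\Phi_t(z))\tag{9}$$
at least halves the residual $\|b-\Phi_t(z)\|$ at each step. It therefore converges to a solution of $\Phi_t(z)=b$, and travels at most $2Q^5$ times the initial residual.

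*Step 3: Moving all blocks.* Define $z_1,\dots,z_T$ recursively. If block $t$ is empty or not good, put $z_t=z_{t-1}$. Otherwise, for $i\in I_t$, let $b_i$ be the point of $\pi_t^{-1}(y_i)$ nearest to $\langle a_i,\phi(z_{t-1})\rangle$. Its distance is at most $|V|s_t\le Qs_t$. Run (9) from $z_{t-1}$ to obtain $z_t$ with
$$\langle a_i,\phi(z_t)\rangle=b_i\quad(i\in I_t),\qquad\|z_t-z_{t-1}\|\le Q^7s_t.$$
The total distance traveled is at most $2Q^7s_1=2Q^{-13}$, so all iterates stay in the required ball.

Given the labels, $z_t$ depends only on the rows in $I_1\cup\dots\cup I_t$. By (7), except with probability $m_0\sum_t9Q^2w_t/s_t\le10^{-3}$,
$$\mathrm{dist}(\langle a_i,\phi(z_t)\rangle,s_t\mathbb Z)>3w_t\quad\text{for all }t\text{ and all }i\notin I_1\cup\dots\cup I_t.\tag{10}$$

*Step 4: Verification.* Suppose that all rows have norm at most $Q$, all blocks are good, and (10) holds. Set $x=\phi(z_T)$. Then $\|x-x_0\|\le\epsilon/4$, and each measurement moves by at most $2Q^{-12}\le\epsilon^2$ over the whole process. After stage $t$, it moves by at most $2Q^8s_{t+1}\le\bar w_t$.

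Let $i\in I_t$. Since $f_0$ is $(1/\epsilon)$-Lipschitz, (5) gives $|y_i-f_0(b_i)|\le v_t$. By (10), $\mathrm{dist}(b_i,s_{t'}\mathbb Z)>2w_{t'}$ for all $t'<t$. Hence $b_i\in\Gamma_t$. As $|\langle a_i,x\rangle-b_i|\le\bar w_t$, we obtain $F(\langle a_i,x\rangle)=y_i$.

If $i$ is in no block, then (10) places $\langle a_i,x\rangle$ outside every spike, where $F=f_0$. ∎

### B.3 Proof of Lemma 3

Take $\theta=P^{-4}$. By Lemma 1, we can apply Lemma 5 to $F_\theta$ with $\Lambda=P^5$. This gives the first three terms of the bound. It remains to control $\|F(Ax)-F_\theta(Ax)\|^2$ uniformly over $S$.

For each stage that lost a trapezoid, let $\omega_t$ be the largest deleted width, and let $E_t$ be the $\omega_t$-neighborhood of $\Gamma_t$. These sets are disjoint, $F=F_\theta$ outside their union, and $|F-F_\theta|\le v_t+w_t\le2v_t$ on $E_t$. Since $\omega_t\le\min\{P^{-4},s_t^4\}$, inequality (7) gives
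$$\mathbb P(\mathrm{dist}(g,E_t)\le\omega_t)\le6\omega_t/s_t\le\omega_t^{1/2}.$$

Apply Lemma 4 with $\alpha=\frac12$, noting that $\log(1/\omega_t)\ge4\cdot2^t$ and $\sum_t\omega_t^k\le1$. On $\mathcal E$, outside an event of probability $e^{-\xi}$, every $x\in S$ has $n_t\le12k+2^{-t}\xi$ measurements in $E_t$, for all $t$. Since $\sum_tn_t\le m$ and the amplitudes are non-increasing,
$$\|F(Ax)-F_\theta(Ax)\|^2\le4\sum_tn_tv_t^2\le36\xi+48k\sum_{t\le\min\{T,\lceil m/k\rceil\}}v_t^2.$$
The total failure probability is at most $e^{-m}+2e^{-\xi}\le3e^{-\xi}$. ∎

## C Proof of Theorem 3 (Upper Bounds)

In this appendix, $P=5Lrm/\epsilon$ and $\ell=\ell_\beta(\Lambda)$. The main step is a converse to the construction: a tiny perturbation of the signal can control only $O(k\ell)$ observations.

**Lemma 6.** *There is a constant $C_0$ such that, on $\mathcal E$ and outside an event of probability $P^{-k}$, the following holds. For all $x,x'\in S$ with $\|x-x'\|\le P^{-C_0}$, we have $|f(\langle a_i,x\rangle)-f(\langle a_i,x'\rangle)|\le1/P$ for all but $Ck\ell$ indices $i$.*

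*Proof.* Let $H=\lceil2\sqrt{\log P}\rceil+1$, so that $e^{H^2}\le P^{16}$. For $j\ge1$, let $f_j$ be obtained by averaging $f$ over the dyadic intervals of length $2^{-j}$ in $[-H,H)$. For such an interval $I$,
$$\int_I|f-f_j|^2=2^{j-1}\iint_{I\times I}|f(u)-f(u')|^2\,du\,du'.$$
When $\delta=2^{-j}$, the density of $(U,U')$ on $I\times I$ is at least $c2^je^{-H^2}$. Summing over $I$ and using the mean LEP gives $\int_{-H}^H|f-f_j|^2\le CP^{16}2^{-2\beta j}$.

Call a level-$j$ interval *bad* if $|f_j-f_{j-1}|>1/(4Pj^2)$ on it. By Chebyshev's inequality, the number of bad intervals at level $j$ satisfies
$$N_j\le CP^{18}j^42^{(1-2\beta)j}.$$

Let $j_0=\lceil C_1\log_2P\rceil$ for a large constant $C_1$, and let $j_*=j_0+\lceil4\log_2\Lambda\rceil$. We cover the levels in $(j_0,j_*]$ by groups $(j_t,j_{t+1}]$, and let $E_t$ be the union of the bad intervals in group $t$.

- If $\beta<\frac12$, take $j_{t+1}=2j_t$ and $w=2^{-j_{t+1}}$. The $w$-neighborhood of $E_t$ has length at most $3\sum_{j>j_t}2^{-j}N_j\le2^{-\beta j_t}=w^{\beta/2}$. We need $O(\log\log\Lambda)$ groups.
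- If $\beta=\frac12$, take $j_{t+1}=\lfloor2^{j_t/20}\rfloor$ and $w=2^{-j_t}$. The $w$-neighborhood of $E_t$ has length at most $CwP^{18}j_{t+1}^5\le w^{1/2}$. Since $j_{t+1}\ge2j_t$ and $j_{t+2}\ge2^{j_t}$, we need $O(\log^*\Lambda)$ groups.
- If $\beta>\frac12$, then $N_j<1$ for all $j>j_0$, and no groups are needed.

We add three more exceptional sets, each with its own radius $w$:

- the tails $\{|u|\ge H\}$, with $w=P^{-2}$;
- the points of $[-H,H]$ within $w=2^{-4j_0}$ of $2^{-j_0}\mathbb Z$;
- if $\Lambda<\infty$, the points of $[-H,H]$ within $w=2^{-j_*}$ of a discontinuity.

The $w$-neighborhood of the first has Gaussian measure at most $w$. Those of the other two have length at most $CH2^{j_0}w$ and $CH\Lambda w$ respectively, and each is at most $w^{1/2}$.

Apply Lemma 4 with $\xi=0$ to all of these sets. The failure probabilities sum to at most $5P^{-2k}\le P^{-k}$. Otherwise, every $x\in S$ has at most $Ck\ell$ exceptional measurements.

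If $u$ is not exceptional, then
$$|f(u)-f_{j_0}(u)|\le\Lambda2^{-j_*}+\sum_{j>j_0}\frac1{4Pj^2}\le\frac1{2P}.$$
When $\Lambda=\infty$, the first term is omitted because $f_j(u)\to f(u)$ by continuity.

Finally, take $C_0\ge4C_1+5$. Corresponding measurements of $x$ and $x'$ then differ by at most $2^{-4j_0}$. If neither is exceptional, they lie in the same level-$j_0$ interval, and the claim follows. ∎

Fix nets of $\mathcal X$ and $\mathcal K$ of radius $\rho=P^{-C_0}$, increasing $C_0$ where needed. Their log-cardinalities are $O(k\log P)$. By (8), this is an arbitrarily small multiple of $\epsilon^\gamma m$ in parts (a) and (c), and of $\epsilon^2m$ in part (b), once the constant in the sample size is large enough.

**Parts (a) and (c).** Let $\bar f$ be $f$ clipped to $[-B',B']$. The growth bound allows us to choose a constant $B'$ with $\mu(\bar f)\ge\frac12$. For unit vectors at angle $\vartheta$ and distance $\delta$, let $Z=|\bar f(U)-\bar f(U')|$ and $e(\vartheta)=\mathbb EZ$.

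If $\vartheta\ge\pi/2$, then $\mathbb E[(\bar f(U)-\bar f(U'))U]=\mu(\bar f)(1-\cos\vartheta)\ge\frac12$. Hence $\mathbb EZ^2\ge\frac14$ and $e(\vartheta)\ge1/(8B')$. For general $\vartheta$, take $N=\lceil\pi/(2\vartheta)\rceil$. The triangle inequality along a great circle gives $e(\vartheta)\ge e(N\vartheta)/N\ge c\delta$.

Since $\mathbb EZ^2\le\min\{2B'\mathbb EZ,\ B^2\delta^{2\beta}\}$, the Paley–Zygmund inequality yields $\mathbb P(Z\ge c\delta)\ge c\delta^\gamma$. By a Chernoff bound and a union bound, the following holds with probability at least $1-e^{-c\epsilon^\gamma m}$:

> ($\ast$) For any two net points of $\mathcal X$ at distance at least $\epsilon/2$, at least $c\epsilon^\gamma m$ observations differ by at least $c\epsilon>3/P$.

For (a), let $\|x-x'\|>\epsilon$, and apply ($\ast$) to the nearest net points. Lemma 6 excludes at most $2Ck\ell<c\epsilon^\gamma m$ of these indices. At any remaining index, the observations of $x$ and $x'$ differ.

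For (c), output any net point $x$ with $\|y-f(Ax)\|_\infty\le1/P$. By the mean LEP and Markov's inequality, the net point nearest to $x^*$ qualifies except with probability $mB^2P^2\rho^{2\beta}\le1/P$. By ($\ast$), every other qualifying point is within $\epsilon/2$ of it.

**Part (b).** For distinct net points $\bar x\in\mathcal X$ and $\bar x'\in\mathcal K$, let
$$v=\frac{\bar x'-\bar x}{\|\bar x'-\bar x\|},\qquad Z_i=(1+|\langle a_i,\bar x\rangle|)\,|\langle a_i,v\rangle|.$$
The $Z_i$ are sub-exponential, so $\mathbb E(Z_i-R)_+\le\epsilon$ for $R=C\log(1/\epsilon)$. The variables $(f(\langle a_i,\bar x\rangle)-\langle a_i,\bar x\rangle)\langle a_i,v\rangle$ are sub-exponential, and they are centered because $\mu(f)=1$. By Bernstein's inequality, with probability at least $1-e^{-c\epsilon^2m}$, all such pairs satisfy
$$\tfrac m2\le\|Av\|^2\le2m,\qquad\langle f(A\bar x)-A\bar x,Av\rangle\le\epsilon m,\qquad\sum_i(Z_i-R)_+\le2\epsilon m.$$

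Now let $\bar x,\bar x'$ be the net points nearest to $x^*,\hat x$. If they coincide, we are done. Otherwise, each index excluded by Lemma 6 contributes at most $3BZ_i$ to the following inner product, so
$$\langle f(Ax^*)-f(A\bar x),Av\rangle\le2m/P+3B(Ck\ell R+2\epsilon m)\le C\epsilon m.$$
Consequently $\langle\tilde y-A\bar x,Av\rangle\le C(\epsilon+\tau)m$.

Optimality of $\hat x$ gives $\|\tilde y-A\bar x'\|\le\|\tilde y-A\bar x\|+2\sqrt mP\rho$, and on $\mathcal E$ we have $\|\tilde y-A\bar x\|\le\sqrt m(\tau+CP)$. Square the first inequality and use $\rho\le P^{-4}$ and $1/P\le\epsilon$. With $\Delta=\|\bar x'-\bar x\|$, this gives
$$\Delta^2\le C(\epsilon+\tau)\Delta+C\epsilon(\epsilon+\tau).$$
Hence $\|\hat x-x^*\|\le\Delta+2\rho\le C(\epsilon+\tau)$. ∎

## D Omitted Proofs from Section 5

### D.1 Proof of Corollary 1

*Part (a).* Every distance $\delta\le\kappa/2$ occurs in $\mathcal X$. Letting $m\to\infty$ in the LEP and using the law of large numbers gives the mean LEP for a pair at that distance. Rotation invariance extends it to all such pairs, and the growth bound covers larger distances with a constant depending on $\kappa$. Now apply Theorem 3(a) with $\Lambda=\infty$.

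*Part (b).* Let $s=\epsilon^{2\beta-1}\in[\epsilon,1]$. Let $\sigma$ be the continuous staircase with $\sigma(0)=0$, slope $s/\epsilon$ within distance $\epsilon/2$ of $s\mathbb Z$, and slope $0$ elsewhere. Then $|\sigma(u)-u|\le s/2$. Put $F=\mathrm{clip}\circ\sigma$ and $f=F/\mu(F)$. Since $F$ is odd, non-decreasing, and equal to $1$ on $[\frac32,\infty)$, we have $\mu(F)\ge\frac14$.

Let $\delta\le1$ and $W=|U-U'|$. We have $|\sigma(U)-\sigma(U')|\le\min\{sW/\epsilon,\ W+s\}$. By (7), the conditional mean of this increment given $W$ is at most $\frac32W$. Considering $\delta\le\epsilon$ and $\delta>\epsilon$ separately gives
$$\mathbb E|F(U)-F(U')|^2\le C\min\{s\delta^2/\epsilon,\ \delta^2+s\delta\}\le C\delta^{2\beta}.$$

The LEP now follows from (8) and Lemma 5 with $\xi=\delta^{2\beta}m$. If $\delta^\beta\le s$, apply the lemma to $F$ with $\Lambda=1/\epsilon\le\delta^{-C}$. If $\delta^\beta>s$, apply it to $\mathrm{clip}$ and use $|F-\mathrm{clip}|\le s$.

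For ambiguity, fix a unit vector $e$ in the subspace. Let $u_i=\sqrt{1-4\epsilon^2}\langle a_i,e\rangle$, $\lambda=C\epsilon\sqrt{\log(Lr/\epsilon)}$, and $I=\{i:\mathrm{dist}(u_i,s\mathbb Z)\le2\lambda\}$. If $m\le ds/(600\lambda)$, then (7) and Markov's inequality give $|I|<d$ with probability at least $0.99$.

Using only the rows in $I$, choose $z$ in the subspace with $\|z\|=2\epsilon$, orthogonal to $e$ and to those rows. Given all the $u_i$ and the rows in $I$, the remaining $\langle a_i,z\rangle$ are $\mathcal N(0,4\epsilon^2)$. Since $m\le Lr/\epsilon$, they are all at most $\lambda$ in magnitude with probability at least $0.99$. For $i\notin I$, the values $u_i\pm\langle a_i,z\rangle$ then lie on the same flat piece of $\sigma$. The signals $\sqrt{1-4\epsilon^2}\,e\pm z$ therefore have identical observations, and they are $4\epsilon$ apart. ∎

### D.2 Proof of Theorem 4

Let $s_1=\frac14$, $w_l=s_l^{l+1}$ and $s_{l+1}=w_l^2$. Partition the positive integers into infinite sets $\mathcal L_1,\mathcal L_2,\dots$, and enumerate the rationals as $q_1,q_2,\dots$. Define
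$$R_{t,j}=\{u:\mathrm{dist}(u,s_l(\mathbb Z+j/l))\le w_l\text{ for all but finitely many }l\in\mathcal L_t\},\qquad R_t=\bigcup_jR_{t,j}.$$
Since $lw_l/s_l\to0$, the sets $R_{t,j}$ are disjoint for fixed $t$, and they are null by (7).

Given $u\in\bigcup_tR_t$, let $t$ be least with $u\in R_t$, and let $j$ satisfy $u\in R_{t,j}$. Set $f(u)=q_j$ if $|q_j-u|\le t^{-1/p}$. In all other cases, set $f(u)=u$.

**Claim.** *Let $d'$ be an integer, and suppose that $S'\subseteq\mathcal S^{n-1}$ has $\rho$-nets of size $O(\rho^{-d'})$. Almost surely, for every $t$, no $x\in S'$ has more than $d'$ measurements in $R_t$.*

To prove this, fix an integer $H$ and work on the event $\max_i\|a_i\|\le H$. A violation implies that, for all large $l\in\mathcal L_t$, some point of a $(w_l/H)$-net has $d'+1$ measurements within $2w_l$ of $(s_l/l)\mathbb Z$. By (7), as $l\to\infty$ this has probability
$$O\big(w_l^{-d'}(lw_l/s_l)^{d'+1}\big)=O\big(l^{d'+1}s_l^{l-d'}\big)\to0.$$
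A violation therefore has probability zero. A countable union over $t$ and $H$ proves the claim.

*Part (a).* Apply the claim to $S$ with $d'=k$. For $m\ge M(\delta)$ and all $x\in S$,
$$\|f(Ax)-Ax\|^2\le k\sum_{t\le\lceil m/k\rceil}t^{-2/p}\le Cm(k/m)^{2/p}\le Cm\delta^{2\beta}.$$
A $(\delta/P)$-net of $S$ has log-cardinality $O(m)$ by (8). Gaussian concentration over pairs in this net, together with (6), gives $\|A(x-x')\|\le C\sqrt m\,\delta$ whenever $\|x-x'\|\le\delta$, with probability at least $1-2e^{-m}$. The LEP follows from the triangle inequality.

*Part (b).* Let $m=\lfloor ck\epsilon^{-p}\rfloor$, take $x_1,x_2$ from (2), and put $e_i=|\langle a_i,x_1-x_2\rangle|$. For small $c$ and $\epsilon$, Markov's inequality and the Gaussian tail bound show that, with probability at least $0.9$,
$$\sum_ie_i^p\le4^{-p}d/2\qquad\text{and}\qquad\max_ie_i\le\tfrac14.$$
Sort the indices by decreasing $e_i$ into blocks $I_1,\dots,I_T$ of size $d$, the last possibly smaller. Then $e_i\le t^{-1/p}/4$ for $i\in I_t$. Choose $j(i)$ so that $q_{j(i)}$ is within $t^{-1/p}/2$ of both $\langle a_i,x_1\rangle$ and $\langle a_i,x_2\rangle$.

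Almost surely, every set of at most $d$ rows of $A\nabla\phi(z^{(1)})$ is linearly independent. Fix such an $A$. Near $z^{(1)}$, iteration (9) realizes any sufficiently small change in the measurements of one block by a proportionally small change in $z$.

Start at $z^{(1)}$ and a large index $l_0$. For each $l\ge l_0$ that lies in some $\mathcal L_t$ with $t\le T$, move $z$ by $O(s_l)$ so that
$$\langle a_i,\phi(z)\rangle\in s_l(\mathbb Z+j(i)/l)\quad\text{for all }i\in I_t.$$
Here the implied constants may depend on $A$, but not on $l$. All later moves total $O(s_{l+1})=o(w_l)$. The limiting signal $x_1'$ is therefore within $O(s_{l_0})$ of $x_1$, and satisfies $\langle a_i,x_1'\rangle\in R_{t,j(i)}$ for $i\in I_t$.

Apply the claim to the image of $\phi$, with $d'=d$. For $t'<t$, the block $I_{t'}$ already supplies $d$ measurements in $R_{t'}$, so no measurement indexed by $I_t$ lies there. For $l_0$ large enough, it follows that $f(\langle a_i,x_1'\rangle)=q_{j(i)}$ for every $i$.

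The same argument at $x_2$ produces $x_2'$ with the same observations, and $\|x_1'-x_2'\|>2\epsilon$ for large $l_0$. ∎
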